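# A short proof of asymptotic normality for a kernel M-estimator with truncated, censored and α-mixing data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the central limit theorem of Benseradj and Guessoum (2023) for a kernel M-estimator of the regression function under left truncation, right censoring and strong mixing. One telescoping identity reduces the score to a sum of independent terms, and monotonicity carries the limit law over to the estimator. The proof needs no blocks, no truncation of the score, no consistency theorem and no differentiation of the estimating equation. Several of the original hypotheses become unnecessary. Two localization conditions, used tacitly in the original proof, are made explicit, and examples show that the theorem is false if either is omitted.

**MATHEMATICS SUBJECT CLASSIFICATION**

62G05; 62G20; 60F05

## 1. Introduction

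Let $Y$ be a lifetime and $X$ a covariate in $\mathbb R^d$. For a monotone score $\psi$, the robust regression function $m(x)$ is the root in $\theta$ of
$$\mathbb E[\psi(Y-\theta)\mid X=x]=0 .$$
It is estimated by solving a kernel-weighted sample version of this equation. Asymptotic normality was obtained by Wang and Liang (2012) for truncated mixing data, and by Lemdani and Ould Saïd (2017) for censored independent data. Benseradj and Guessoum (2023), cited below as BG, treat left truncated and right censored (LTRC) mixing data in their main result, Theorem 3.2.

Their proof computes the variance of the dependent sum, cuts the sum into large and small blocks, and truncates the score as in Masry (2005). It then linearizes the estimating equation, which requires consistency and a second limit theorem for $\psi'$. The estimated weights are handled through earlier results on product-limit estimators under mixing.

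Our proof has three steps.

1. The characteristic function of the score differs from its value under independence by a sum of pairwise covariances. This sum tends to zero by dominated convergence.
2. The weights are needed only to accuracy $n^{-1/2}\log n$, which follows from a second moment bound.
3. The estimator lies to the left of a given point when the score there is negative. So the limit law of the score gives that of the estimator.

Each step has antecedents. Proofs without blocks, by Lindeberg's method, are given by Rio (1995), Coulon-Prieur and Doukhan (2000), El Machkouri (2011) and Neumann (2013). Closest to step 1 is Lemma 3 of Bardet et al. (2008), which they apply to density estimation with a bounded Lipschitz kernel. We split the covariances of that lemma into increments, as in Rio's method, and obtain an analogue of the inequality of Newman (1980). The useful point is that, under strong mixing, the remaining past enters only as a factor of modulus one. The two covariance bounds that BG use for the variance therefore prove the whole limit theorem, even for an unbounded score.

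Step 2 uses the classical passage through the cumulative hazard (Breslow and Crowley 1974). The empirical process rate in it is known (Rio 2017, Chapter 7), and we include a brief proof. Step 3 is the argument of Huber (1964). Beyond elementary probability, we use only the inequalities of Davydov and of Erdős and Turán, both stated below.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 gives the two counterexamples and is not used afterwards. The complete proof consists of Section 5 and the Appendix.

## 2. Model and Estimator

Let $(X,Y)$, the truncation time $T$ and the censoring time $W$ be independent. The distribution functions $F,L,G$ of $Y,T,W$ are continuous, and $X$ has density $v$. Put $Z=Y\wedge W$, $\delta=\mathbb I_{\{Y\le W\}}$ and $\mu=\mathbb P(T\le Z)$, and let $H$ be the distribution function of $Z$. For a distribution function $Q$, write $\bar Q=1-Q$ and let $a_Q,b_Q$ be the endpoints of its support. As in BG, $a_L<a_H$ and $b_L\le b_H$.

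The observations $(X_i,Z_i,T_i,\delta_i)$ form a stationary sequence with strong mixing coefficients $\alpha(j)$. Each has the law of $(X,Z,T,\delta)$ given $T\le Z$. We write $\mathbf P,\mathbf E$ for the observations and $\mathbb P,\mathbb E$ for the population. Set
$$C(y)=\mathbf P(T_1\le y\le Z_1)=\mu^{-1}L(y)\bar F(y)\bar G(y),\qquad w=\frac{\mu}{L\bar G}=\frac{\bar F}{C}\quad\text{on }[a_H,b_H).$$
Integrating out $T$ and $W$ gives, for nonnegative or integrable $\phi$,
$$\mathbf E[\delta_1\phi(X_1,Z_1)]=\mu^{-1}\,\mathbb E[L(Y)\bar G(Y)\phi(X,Y)].\tag{1}$$

The functions $C$ and $\bar F$ are estimated (Tsai et al. 1987) by
$$C_n(y)=\frac1n\sum_{i=1}^n\mathbb I_{\{T_i\le y\le Z_i\}},\qquad \bar F_n(y)=\prod_{i:Z_i\le y}\Big(1-\frac{\delta_i}{nC_n(Z_i)}\Big).$$
BG estimate $w$ by $\mu_n/(L_n\bar G_n)$, where $L_n,G_n$ are product-limit estimators and $\mu_n=L_n\bar F_n\bar G_n/C_n$. As in their Lemma 5.3, this weight is
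$$w_n=\bar F_n/C_n .$$
The identity of He and Yang (1998) behind this formula has the left limit $\bar F_n(y-)$ in the numerator. Everything below holds for either version; see also Remark A.1.

Fix $x$ with $v(x)>0$, and write $m=m(x)$, $h=h_n$ and $K_i=K((x-X_i)/h)$. The score $\psi$ may depend on $x$. Define
$$\Psi(u,\theta)=\mathbb E[\psi(Y-\theta)\mid X=u]\,v(u),\qquad
\Gamma(u,\theta)=\mathbb E\Big[\frac{\psi^2(Y-\theta)}{L(Y)\bar G(Y)}\Bigm| X=u\Big]v(u),$$
so that $\Psi(x,m)=0$. The estimator $\widehat m=\widehat m(x)$ is any measurable zero of
$$\widehat\Psi(\theta)=\frac1{nh^d}\sum_{i=1}^nK_i\,\delta_i\,w_n(Z_i)\,\psi(Z_i-\theta).$$

## 3. Assumptions and main results

Let $U$ be a neighborhood of $x$ and let $\Xi=[m-\tau,m+\tau]$ with $\tau>0$. The letter $c$ denotes positive constants that do not depend on $n$.

### 3.1 Assumptions

**K.** $K$ is a bounded density with $\int tK(t)\,dt=0$ and $\int|t|^2K(t)\,dt<\infty$.

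**R1.** $\Gamma(\cdot,m)$ is continuous at $x$.

**R2.** For some $s>2$, both $v(u)$ and $\mathbb E[|\psi(Y-\theta)|^s\mid X=u]\,v(u)$ are bounded on $U\times\Xi$.

**R3.** The pair $(X_1,X_{1+j})$ has a density $\mathbf v_j$, and
$$\mathbf E\big[|\psi(Y_1-\theta)\psi(Y_{1+j}-\theta)|\bigm|X_1=u,\,X_{1+j}=u'\big]\,\mathbf v_j(u,u')$$
is bounded over $u,u'\in U$, $\theta\in\Xi$ and $j\ge1$.

**E1.** $\Psi$ is twice continuously differentiable in $u$, with second derivatives bounded on $U\times\Xi$.

**E2.** $\psi$ is continuous and nondecreasing, and $D=\partial_\theta\Psi(x,m)$ exists and is nonzero.

**M.** $\sum_j\alpha(j)^{(s-2)/(2s-2)}<\infty$.

**B.** $nh^d\to\infty$ and $nh^{d+4}\to0$.

**L1.** For some $b<b_H$, we have $Y\le b$ almost surely on $\{X\in U\}$.

**L2.** $\sup_{\theta\in\Xi}\mathbb E\big[K((x-X)/h)\,|\psi(Y-\theta)|\,\mathbb I_{\{X\notin U\}}\big]=O(n^{-2})$.

**Comments on the Assumptions**

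1. Assumptions K to B all follow from the printed hypotheses of BG. Four of them need a word.
   - BG bound the density of $X_1$ under $\mathbf P$. That density is at least $L(a_H)v/\mu$, so $v$ is bounded as in R2.
   - They assume that $\psi'$ is continuous with $|\psi'|\ge c$, so we may take $\psi'\ge c$. Tonelli's theorem and their R′1 give $D=-v(x)\mathbb E[\psi'(Y-m)\mid X=x]<0$, hence E2.
   - They assume $\alpha(j)=O(j^{-\lambda})$ with $\lambda>\max\{3,(2s-2)/(s-2)\}$, which gives M.
   - Their blocking condition B2 forces $nh^d\to\infty$.

2. L1 and L2 are not in BG's list, but their proof uses both. Their Lemmas 5.2, 5.3 and 5.5 bound $1/\bar G(Z_i)$ by $1/\bar G(b)$, and bound errors at $Z_i$ by suprema over $[a_H,b]$, with $b<b_H$. This is L1. Their Lemmas 5.2 and 5.3 also apply bounds assumed only on $U$ at every point $x-ht$ with $K(t)>0$. This is the case of L2 in which the expectation is zero.

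3. L2 holds for every compactly supported kernel. It also holds for the Gaussian kernel when the variables $\psi(Y-\theta)$ are integrable. L1 is a real restriction on the upper tail of the response. By Section 4 neither condition can be deleted, although we do not claim that they are the weakest possible.

### 3.2 Main result

**Theorem 3.1.** *Under the assumptions of Section 3.1,*
$$\sqrt{nh^d}\,\big(\widehat m(x)-m(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\sigma_0^2/D^2\big),\qquad \sigma_0^2=\mu\,\Gamma(x,m)\int K^2(t)\,dt .$$

**Remark 3.1.** This is Theorem 3.2 of BG, with the same variance. Their conditions (R′) on $\psi'$, the link B2 between the bandwidth and the mixing rate, and the restriction $\lambda>3$ are no longer needed. Nor is $|\psi'|\ge c$, so Huber's score and $\psi(u)=u/\sqrt{1+u^2}$ are covered. Classical regression is the case $\psi(u)=u$, where $D=-v(x)$.

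## 4. Two counterexamples

In both examples $d=1$, $x=0$ and $\psi(u)=u$. All the printed hypotheses of BG hold, but $\sqrt{nh}\,(\widehat m-m)$ is not tight.

**Example 4.1 (L2 holds, L1 fails).** Let $p=0.505$. Take $Y$ uniform on $[0,1]$ and $\bar G(y)=(1-y)^{1/p-1}$. Then $\mathbb E[1/\bar G(Y)]<\infty$, and $\delta$ is Bernoulli$(p)$ and independent of $Z$. Let the $X_i$ be standard normal and the $T_i$ uniform on $[-1,0]$, all independent of each other and of everything else. Thus $m\equiv1/2$. Take $K=\mathbb I_{[-1/2,1/2]}$ and $h=n^{-0.21}$.

Attach to each $j\in\mathbb Z$ an interval $[j,j+\ell_j)$ and a Bernoulli$(p)$ mark. Lengths and marks are all independent, with $\mathbf P(\ell_j>t)=t^{-13/3}$ for $t\ge1$. Let $M_i$ and $\delta_i$ be the length and the mark of the longest interval containing $i$. Add an independent uniform $[0,1]$ variable to $M_i$, and transform the sum increasingly into a variable $Z_i$ with law $H$. Complete $(Z_i,\delta_i)$ to $(Y_i,W_i)$ by independent conditional draws.

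The probability that some interval with $j\le0$ reaches $l$ is $O(l^{-10/3})$, so $\alpha(l)=O(l^{-10/3})$. The hypotheses of BG hold with $s=4$ and block length $q_n=\lfloor n^{1/3}\rfloor$.

Let $J$ be the longest interval meeting $\{1,\dots,n\}$. The number $k$ of integers in $J$ has exact order $n^{3/13}$ in probability. With probability tending to one, $J$ lies in $[1,n]$ and is longer by more than $1$ than the other such intervals. It then indexes the $k$ largest $Z_i$. Let $A$ be the value of $\bar F_n$ just below these points. Given the lengths and the $Z_i$, the mean of $-\log A$ is $p\log(n/k)$. By Markov's inequality, $A\ge(k/n)^{0.51}$ with conditional probability at least $1/102$. Since $\sqrt{nh}=n^{0.395}$ and $0.395>5.1/13$, the sequence $\sqrt{nh}\,A$ is not tight.

The estimator is the mean of the $Z_i$ with weights $K_i\pi_i$, where $\pi_i=\delta_iw_n(Z_i)/n$. Each $\pi_i$ is at most the jump of $F_n$ at $Z_i$, so $\sum\pi_i\le1$. Let $\widehat m_0$ and $\widehat m_1$ be the values of the estimator when the mark of $J$ is set to $0$ and to $1$. The weights outside $J$ are the same in both cases.

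With mark $1$, we have $\pi_i\ge A/(2k)$ for all but one $i\in J$. The $K_i$ are independent of the $\pi_i$, and $kh\to\infty$ in probability. So $J$ carries weight at least $cAh$ with probability tending to one, out of a total $O_{\mathbf P}(h)$. Its share $\rho$ therefore satisfies $A=O_{\mathbf P}(1)\rho$. Moreover
$$\widehat m_1-\widehat m_0=\rho\,(Z^*-\widehat m_0),$$
where $Z^*$ is an average of the $k$ largest $Z_i$ and tends to $1$ in probability.

Suppose $\sqrt{nh}\,(\widehat m-1/2)$ were tight. The mark of $J$ is independent of $(\widehat m_0,\widehat m_1)$, so the same would hold for both $\widehat m_0$ and $\widehat m_1$. Then $\sqrt{nh}\,\rho$ and $\sqrt{nh}\,A$ would be tight, a contradiction.

**Example 4.2 (L1 holds, L2 fails).** Take independent observations of $Y=m(X)+\epsilon$, with $\epsilon$ uniform on $[-1,1]$ and independent of $X$. Here $m$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $T$ and $W$ be uniform on $[-3,-2]$ and $[3,4]$. Let $v$ be smooth, positive and bounded on $(-\infty,1]$, with mass at least $ck^{-2}$ on $[k,k+e^{-k}]$ for each integer $k\ge1$. Let $K$ be the uniform density on
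$$[-1,1]\cup\bigcup_{k\ge1}\pm[k^2,k^2+ke^{-k}],$$
and take $h=1/\lceil n^{1/4}\rceil$. Then L1 holds with $U=(-1/2,1/2)$ and $b=1<b_H=2$.

Since $\sum_i|w_n(Z_i)-1|=O(\log n)$, the estimator is within $O_{\mathbf P}(\log n/(nh))$ of the plain mean of those $Y_i$ with $K_i>0$. With probability tending to one, at most a constant times $nh$ of these observations have $X_i<1$, and at least $cnh^2$ have $X_i\ge1$ (take $k=1/h$). By symmetry of the errors, $\widehat m\ge ch$ with probability at least $1/2-o(1)$. But $m(0)=0$ and $h\sqrt{nh}\to\infty$.

## 5. Auxiliary results and proofs

We use the inequality of Davydov (1968). If $A$ is a function of the observations up to time $j$, and $A'$ is a function of those from time $j+l$ on, then for $2<q\le\infty$
$$|\operatorname{Cov}(A,A')|\le c\,\alpha(l)^{1-2/q}\,\|A\|_q\|A'\|_q ,\tag{2}$$
with an absolute constant $c$. Here $\operatorname{Cov}(A,A')=\mathbf E[AA']-\mathbf EA\,\mathbf EA'$. The complex case follows from the real one by taking real and imaginary parts.

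Put $r=\sqrt{nh^d}$. Fix $z\ne0$ and set $\theta_n=m+z/r$, which lies in $\Xi$ for large $n$. Define
$$\xi_i(\theta)=r^{-1}K_i\,\mathbb I_{\{X_i\in U\}}\,\delta_i\,w(Z_i)\,\psi(Z_i-\theta),\qquad \xi_i=\xi_i(\theta_n).$$
By L1, an uncensored observation with $X_i\in U$ has $Z_i\in I:=[a_H,b]$. On $I$ we have $C\ge L(a_H)\bar H(b)/\mu>0$, so $w$ is bounded there.

Apply (1), R2 and R3, and substitute $u=x-ht$ in each kernel integral. Uniformly in $\theta\in\Xi$ and $j\ge1$, this gives
$$\mathbf E|\xi_1(\theta)|^q\le c\,h^d/r^q\quad(1\le q\le s),\qquad \mathbf E|\xi_1\xi_{1+j}|\le c\,h^{2d}/r^2=c\,h^d/n.\tag{3}$$

**Lemma 5.1.** *We have $n\mathbf E\xi_1\to zD$ and $n\mathbf E\xi_1^2\to\sigma_0^2$.*

**Proof.** Let $g=\mathbb I_U\Psi(\cdot,\theta)$. By E1,
$$|g(x+y)-g(x)-y\cdot\nabla g(x)|\le c|y|^2$$
for $y$ in a fixed ball, uniformly in $\theta\in\Xi$. By R2, $g$ is uniformly bounded. Hence so is $\nabla g(x)$, and the inequality extends to all $y$ with a larger $c$. By (1) and K,
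$$n\mathbf E\xi_1(\theta)=r\int K(t)\,g(x-ht)\,dt=r\Psi(x,\theta)+O(rh^2).\tag{4}$$
The first claim follows, since $rh^2\to0$ and $r\Psi(x,\theta_n)\to zD$.

The function $\Gamma(\cdot,m)$ is bounded on $U$. So (1), R1 and dominated convergence give
$$n\mathbf E\xi_1(m)^2=\mu\int K^2(t)\,\mathbb I_U(x-ht)\,\Gamma(x-ht,m)\,dt\to\sigma_0^2 .$$
As $\psi$ is monotone, $\eta=\xi_1-\xi_1(m)$ has constant sign, and (4) gives $n\mathbf E|\eta|=O(1)$. By (3), $n\mathbf E|\eta|^s=O(r^{2-s})\to0$. Hölder's inequality yields $n\mathbf E\eta^2\to0$, which proves the second claim. $\square$

**Lemma 5.2.** *The sum $\xi_1+\dots+\xi_n$ converges in law to $\mathcal N(zD,\sigma_0^2)$.*

**Proof.** Fix $t\in\mathbb R$. Put $e_k=\exp(\mathrm it\xi_k)$, $\varphi=\mathbf Ee_1$, $\Pi_0=1$ and $\Pi_k=e_1\cdots e_k$. Since $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(e_j-1)$,
$$\mathbf E\Pi_k-\varphi\,\mathbf E\Pi_{k-1}=\operatorname{Cov}(\Pi_{k-1},e_k)=\sum_{j<k}\operatorname{Cov}\big(\Pi_{j-1}(e_j-1),\ e_k-1\big).\tag{5}$$
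In the last covariance, the first argument depends on the observations up to time $j$ and has modulus at most $|t\xi_j|$. The second depends on observation $k$ and has modulus at most $|t\xi_k|$. Put $\beta=1-2/s$. By (2) and (3), this covariance is bounded in modulus by each of
$$t^2\big(\mathbf E|\xi_j\xi_k|+(\mathbf E|\xi_1|)^2\big)\le\frac cn\,h^d,\qquad c\,t^2\alpha(k-j)^\beta\|\xi_1\|_s^2\le\frac cn\Big(\frac{\alpha(k-j)}{h^d}\Big)^{\beta}.$$
Multiply (5) by $\varphi^{n-k}$ and sum over $k\le n$. As $|\varphi|\le1$,
$$|\mathbf E\Pi_n-\varphi^n|\le c\sum_{l\ge1}\min\big\{h^d,\ (\alpha(l)/h^d)^\beta\big\}.$$
Each term tends to zero. It is also at most $\alpha(l)^{\beta/(1+\beta)}$, a weighted geometric mean of its two entries. This bound is summable by M, because $\beta/(1+\beta)=(s-2)/(2s-2)$. Hence $\mathbf E\Pi_n-\varphi^n\to0$.

Finally, with $q=\min(s,3)$, Taylor's formula, (3) and Lemma 5.1 give
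$$n(\varphi-1)=\mathrm it\,n\mathbf E\xi_1-\tfrac12t^2\,n\mathbf E\xi_1^2+O(r^{2-q})\to \mathrm itzD-\tfrac12t^2\sigma_0^2 .$$
So $\varphi^n$, and with it $\mathbf E\Pi_n$, tends to $\exp(\mathrm itzD-t^2\sigma_0^2/2)$. $\square$

**Lemma 5.3.** *We have $r\widehat\Psi(\theta_n)=\sum_i\xi_i+o_{\mathbf P}(1)$.*

**Proof.** By (3) and Lemma A.1 in the Appendix, the terms with $X_i\in U$ contribute to the difference at most
$$\sup_I|w_n/w-1|\ \sum_i|\xi_i|=O_{\mathbf P}(n^{-1/2}\log n)\,O_{\mathbf P}(r)=O_{\mathbf P}(h^{d/2}\log n).$$
This is $o_{\mathbf P}(1)$ because $nh^{d+4}\to0$. For the other terms, $C_n(Z_i)\ge1/n$ gives $w_n(Z_i)\le n$. By (1) and L2, their sum has expected modulus $O(1/r)$. $\square$

**Proof of Theorem 3.1.** By E2, $D<0$ and $\psi$ takes both signs. So $\widehat\Psi$, which is continuous and nonincreasing, has a zero. For any zero $\widehat m$,
$$\{r\widehat\Psi(\theta_n)<0\}\subset\{r(\widehat m-m)\le z\}\subset\{r\widehat\Psi(\theta_n)\le0\}.$$
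By Lemmas 5.2 and 5.3, $r\widehat\Psi(\theta_n)$ converges in law to $zD+\sigma_0\zeta$, with $\zeta$ standard normal. This limit has no atom at $0$, even if $\sigma_0=0$. Therefore, for every $z\ne0$,
$$\mathbf P\big(r(\widehat m-m)\le z\big)\to\mathbf P(zD+\sigma_0\zeta\le0)=\mathbf P\big(\sigma_0\zeta/|D|\le z\big).\qquad\square$$

## Appendix

We use the Erdős–Turán inequality (Kuipers and Niederreiter 1974, Chapter 2, Theorem 2.5). There is an absolute constant $c$ such that, for all $u_1,\dots,u_n\in[0,1)$,
$$\sup_{0\le t\le1}\Big|\frac1n\sum_{j=1}^n\mathbb I_{\{u_j\le t\}}-t\Big|\le\frac cn+c\sum_{k=1}^n\frac1k\Big|\frac1n\sum_{j=1}^ne^{2\pi\mathrm iku_j}\Big|.\tag{6}$$

**Lemma A.1.** *Let $\varepsilon_n=n^{-1/2}\log n$. If $\sum_j\alpha(j)<\infty$, and in particular under M, then $\sup_I|w_n/w-1|=O_{\mathbf P}(\varepsilon_n)$.*

**Proof.** Let $V_j$ be a fixed real function of the $j$th observation, with continuous distribution function $Q$. Apply (6) to the uniform variables $u_j=Q(V_j)$. Each average on the right is centered. By (2) with $q=\infty$, its second absolute moment is at most $c/n$, uniformly in $k$. Taking expectations shows that the empirical distribution function of the $V_j$ is uniformly within $O_{\mathbf P}(\varepsilon_n)$ of $Q$.

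Let $N(y)=\mathbf P(Z_1\le y,\delta_1=1)$, and let $N_n$ be its empirical version. Take for $V_j$, in turn, $T_j$, $Z_j$ and $Z_j+(1-\delta_j)(b-a_H+1)$. The last has distribution function $N$ on $I$. Since $\mathbb I_{\{T_j\le y\le Z_j\}}=\mathbb I_{\{T_j\le y\}}-\mathbb I_{\{Z_j<y\}}$, we obtain
$$\sup_I|C_n-C|+\sup_I|N_n-N|=O_{\mathbf P}(\varepsilon_n).\tag{7}$$
In particular, $C_n\ge c$ on $I$ with probability tending to one. Then, uniformly in $y\in I$,
$$-\log\bar F_n(y)=\int_{a_H}^y\frac{dN_n}{C_n}+O_{\mathbf P}(1/n)=\int_{a_H}^y\frac{dN_n}{C}+O_{\mathbf P}(\varepsilon_n)=\int_{a_H}^y\frac{dN}{C}+O_{\mathbf P}(\varepsilon_n).$$
The first equality uses $|\log(1-t)+t|\le t^2$ for $0\le t\le1/2$. The second uses (7). The third uses (7) and integration by parts, since $1/C=\mu/(L\bar H)$ is continuous and of bounded variation on $I$.

By (1), $dN/C=dF/\bar F$, so the last integral equals $-\log\bar F(y)$. Thus $\bar F_n/\bar F=1+O_{\mathbf P}(\varepsilon_n)$ uniformly on $I$. The same holds for left limits, because $F$ is continuous. By (7) it also holds for $C_n/C$, and division finishes the proof. $\square$

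**Remark A.1.** One may instead treat $\mu_n$ as a single constant and use the weights $1/(L_n\bar G_n)$. In the presence of ties these need not be proportional to $w_n$. The argument above applies equally to the products over the censored $Z_i\le y$ and over the $T_i\in(y,b]$, with $d G/\bar G$ and $dL/L$ in place of $dF/\bar F$. After the common factor $L_n(b)$ is cancelled, these weights equal a constant multiple of $w\,(1+O_{\mathbf P}(\varepsilon_n))$ on $I$. Common factors do not move the zero of $\widehat\Psi$. So Theorem 3.1 also holds for this reading of the estimator in the setting of BG's proof, where $K_i=0$ for $X_i\notin U$.
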